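# Finite-valued CSPs are classified by their unary and binary restrictions

Claude

*Autonomous unpublished manuscript*

**Abstract**

A finite-valued constraint language is a finite set of rational cost functions on a finite domain. Minimising sums of these functions is either NP-hard or achieved exactly by the *basic linear programming relaxation* (BLP). The known descriptions of the borderline refer to distributions over operations, or to all functions expressible with auxiliary variables.

We show that for core languages, to which the classification reduces, the borderline can be read off two variables at a time. Call a pair of labels an *edge* if it is the set of minimisers of a nonnegative combination of unary restrictions of the cost functions. We prove that BLP solves a core language if and only if its edges can be oriented so that every binary restriction is submodular on every pair of edges. Otherwise the language is NP-hard. In particular, whatever its arities, a core is solved by BLP exactly when its restrictions of arity at most two are.

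The proof constructs piecewise linear paths along which the Lovász extensions of all cost functions are convex. We also show that, for a core solved by BLP, the optimal solutions of all instances are closed under a common majority operation.

## 1 Introduction

In a *valued constraint satisfaction problem* (VCSP) one minimises a sum of cost functions taken from a fixed language $\Gamma$. For finite-valued languages the complexity of this problem is known. Thapper and Živný [17] and Kolmogorov [13] proved that BLP solves $\Gamma$ exactly when $\Gamma$ has a binary symmetric fractional polymorphism. Thapper and Živný [18] then proved that all other languages are NP-hard.

These theorems do not say what the tractable cost functions look like. To establish tractability one has to find a distribution over operations and verify it on tuples of full arity. To establish hardness one has to find a Max-Cut gadget among all functions that $\Gamma$ can express. Turning either condition into a statement about the cost tables has required separate work for each family of languages.

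As our **main contribution**, we give one explicit criterion for all finite-valued cores, on all finite domains and in all arities. The unary restrictions of the cost functions define a graph on the labels. The language is solved by BLP if this graph has an orientation that makes the binary restrictions submodular, and it is NP-hard otherwise. The criterion uses neither polymorphisms nor auxiliary variables.

Thus [13] reduces the arity of the polymorphisms to two, and our theorem does the same for the arity of the cost functions. The second reduction is special to finite costs. For instance, the binary restrictions of the clauses of 3-SAT only give 2-SAT.

The proof also gives structural information about every core solved by BLP. The Lovász extensions of its functions are convex along fixed piecewise linear paths. Any labeling can be improved by a constant fraction of its optimality gap by a move that goes only up, or only down, in a partial order. Finally, the sets of optimal solutions are closed under a majority operation.

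**Related work** Explicit classifications are known for two labels [3], three labels [10], $\{0,1\}$-valued languages on four labels [11], and conservative languages [15, 13]. Karzanov [12] and Hirai [7] classified minimum 0-extension problems by an orientability condition on a graph, and Dvořák and Kolmogorov [6] extended their result. Hirai and Mizutani [9] studied directed metrics and raised the problem of finding such criteria for more general binary functions. That tractability of a core can be *decided* in polynomial time was shown in [18].

Several particular classes are known to be defined by unary and binary conditions. These include submodular functions on lattices [19], and bisubmodular [1], skew bisubmodular [10] and $k$-submodular functions [20]. In those cases the operations are given in advance, whereas here they have to be constructed.

We borrow the graph on ordered pairs of labels from [15, 18], and the study of two-element sets of minimisers from [18]. Both papers work with all expressible functions. Convex extensions go back to Lovász [16], and their geodesic version on modular graphs is due to Hirai [8]. Our passage from discrete to continuous paths resembles a construction of Descombes and Lang [5].

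## 2 Background and statement of the results

Let $D$ be a finite set of *labels* with $|D|\ge2$. Throughout, a *language* $\Gamma$ is a finite set of functions $f:D^n\to\mathbb Q$, where $n\ge1$ depends on $f$.

**Definition 1.** *A $\Gamma$-instance is a function*
$$Cost(x)=\sum_{t\in T}w_t\,f_t(x_{v(t,1)},\ldots,x_{v(t,n_t)})$$
*of finitely many variables ranging over $D$, where $T$ is finite, $f_t\in\Gamma$ and $w_t\in\mathbb Q_{\ge0}$. The problem $VCSP(\Gamma)$ is to minimise a given $\Gamma$-instance. BLP solves $\Gamma$ if its optimal value equals the minimum for every $\Gamma$-instance.*

**Fractional polymorphisms** An $m$-ary fractional polymorphism of $\Gamma$ is a probability distribution $\omega$ on operations $s:D^m\to D$ such that
$$\sum_s\omega(s)f(s(x^1,\ldots,x^m))\le\frac1m\sum_{i=1}^m f(x^i)\tag{1}$$
for every $n$-ary $f\in\Gamma$ and all $x^1,\ldots,x^m\in D^n$. Operations act coordinatewise. We also say that $f$ *admits* $\omega$. A binary $\omega$ is *symmetric* if every $s$ in its support satisfies $s(a,b)=s(b,a)$, and *idempotent* if every such $s$ satisfies $s(a,a)=a$.

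The next theorem is all that we need to know about BLP.

**Theorem 2** ([17, 13]; see also [14]). *BLP solves a language if and only if the language has a binary symmetric fractional polymorphism.*

**Cores** A language is a *core* if its unary fractional polymorphisms are supported on injective maps. Every language can be restricted to a subset of $D$ so that it becomes a core and no optimal value changes [10, 18]. It therefore suffices to classify cores. Recognising cores is co-NP-complete [18].

**Restrictions and edges** A *unary restriction* of $\Gamma$ is obtained from some $f\in\Gamma$ by replacing each argument by a label or by the variable $x$, which may occur several times. A *binary restriction* $h(x,y)$ is obtained by fixing all but two arguments to labels and calling the remaining two $x$ and $y$, in either order. Let $\Gamma^{(2)}$ be the language of all unary and binary restrictions.

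By a *cone* we mean a set of functions $D\to\mathbb R$ of the form
$$\{c_0+c_1v_1+\ldots+c_kv_k\mid c_0\in\mathbb R,\ c_1,\ldots,c_k\ge0\}.$$
An *edge* of a cone is a two-element set that equals $\arg\min v$ for some $v$ in the cone. We write $U$ for the cone generated by the unary restrictions of $\Gamma$.

**Definition 3.** *An orientation of the edges of $U$ is* admissible *if*
$$h(a,c)+h(b,d)\le h(a,d)+h(b,c)\tag{2}$$
*for every binary restriction $h$ and all oriented edges $a\to b$ and $c\to d$.*

**Lovász extensions** Let $\Delta$ be the set of probability distributions on $D$, with labels identified with point masses. Write $\langle\nu,u\rangle=\sum_a\nu(a)u(a)$. Given a total order on $D$ and $\theta\in(0,1]$, let $q_\theta(\nu)$ be the least label $a$ with $\nu(\{b\mid b\le a\})\ge\theta$. The *Lovász extension* of $f$ is the continuous function
$$f^L(\nu_1,\ldots,\nu_n)=\int_0^1f(q_\theta(\nu_1),\ldots,q_\theta(\nu_n))\,d\theta .$$

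We can now state the main result.

**Theorem 4.** *For a finite-valued core language $\Gamma$ the following are equivalent.*

*(i) BLP solves $\Gamma$.*

*(ii) BLP solves $\Gamma^{(2)}$.*

*(iii) The edges of $U$ have an admissible orientation.*

*(iv) There are a total order on $D$ and piecewise linear paths $\gamma_{ab}:[0,1]\to\Delta$ from $a$ to $b$, with $\gamma_{ba}(t)=\gamma_{ab}(1-t)$, such that*
$$t\mapsto f^L(\gamma_{x_1y_1}(t),\ldots,\gamma_{x_ny_n}(t))$$
*is convex for every $n$-ary $f\in\Gamma$ and all $x,y\in D^n$.*

*If these conditions fail, then $VCSP(\Gamma)$ is NP-hard.*

To test (iii), one solves a linear program for each pair of labels to find the edges. Each $2\times2$ table in (2) whose two sides differ then says that two edges must be oriented alike, or oppositely. What remains is a system of parity constraints.

Here are three examples.

- If $\Gamma$ is submodular on a lattice, every edge is a sublattice and hence a comparable pair. The lattice order gives an admissible orientation.
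- If $\Gamma$ is $k$-submodular, every edge contains the central label. We orient the edges away from it.
- For the 3-terminal cut problem, with costs $[x\ne y]$ and $[x\ne a]$ for $a\in D$, all three pairs are edges. Inequality (2) forces each label to be a source or a sink, which is impossible in a triangle.

**Optimal solutions** Section 4 proves two further properties of the tractable case.

**Theorem 5.** *Let $\Gamma$ be a finite-valued core solved by BLP. There are a partial order $\preceq$ on $D$ and a constant $\tau>0$ with the following property. For every $\Gamma$-instance and every labeling $x$ there is a labeling $y$, with $y\preceq x$ or $x\preceq y$ coordinatewise, such that*
$$Cost(y)-\min Cost\le(1-\tau)\,(Cost(x)-\min Cost).$$

**Theorem 6.** *Let $\Gamma$ be a finite-valued core solved by BLP. There is an operation $m:D^3\to D$ with $m(a,a,b)=m(a,b,a)=m(b,a,a)=a$ that preserves the set of optimal solutions of every $\Gamma$-instance. Each of these sets is determined by its projections onto at most two variables.*

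## 3 Proof of Theorem 4

Fix a core $\Gamma$. Let $Aut$ be the group of permutations $\pi$ of $D$ with $f(\pi(x))=f(x)$ for all $f\in\Gamma$ and all $x$. We begin with standard facts about cores (cf. [10, 18]), in the form that we need.

**Lemma 7.** *(a) Every unary fractional polymorphism of $\Gamma$ is supported on $Aut$.*

*(b) There is a $\Gamma$-instance $J$ with variable set $D$ whose optimal solutions are exactly the elements of $Aut$.*

*(c) For every label $a$ there is $u_a\in U$ with $\arg\min u_a=\{a\}$.*

*Proof.* (a) The support consists of permutations. Consider an orbit on $D^n$ of the group that they generate. By (1), the minimisers of $f$ within this orbit are closed under the generators. Hence $f$ is constant on the orbit.

(b) Let $g:D\to D$ lie outside $Aut$. By (a), no nonnegative vector $\omega$ satisfies both $\omega(g)>0$ and
$$\sum_{s:D\to D}\omega(s)\,(f(s(x))-f(x))\le0\qquad\text{for all }f,x .$$
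Farkas' lemma gives rational weights $w_{f,x}\ge0$ such that $\sum_{f,x}w_{f,x}(f(s(x))-f(x))$ is nonnegative for all $s$ and positive for $s=g$. These weights define an instance on $D$ for which the identity is optimal and $g$ is not. Let $J$ be the sum of these instances over all $g\notin Aut$. Every element of $Aut$ has the same cost as the identity.

(c) In $J$, fix each variable $b\ne a$ to the label $b$. The resulting function lies in $U$. Giving the remaining variable a label other than $a$ produces a non-injective map, which is not optimal. $\square$

**The polyhedron of a cone** Let $V\supseteq U$ be a cone with generators $v_1,\ldots,v_k$. Put
$$\varphi(a)=(v_1(a),\ldots,v_k(a)),\qquad Q=\operatorname{conv}\varphi(D),\qquad\Pi=Q+\mathbb R^k_{\ge0}.$$
The nonempty faces of $\Pi$ are the sets of minimisers of $c\cdot z$ for $c\ge0$. Such a face is bounded exactly when all entries of $c$ are positive, which we write as $c>0$.

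A small perturbation of the coefficients of $u_a$ shows that $a$ is the unique minimiser of $c\cdot\varphi$ for some $c>0$. So the points $\varphi(a)$ are distinct and are exactly the vertices of $\Pi$. We identify them with the labels. The endpoints of a bounded edge of $\Pi$ then form an edge of $V$.

**Lemma 8.** *Let $V\supseteq U$ be a cone, $v,w\in V$ and $a\in S=\arg\min v$. If $w(a)>\min_Sw$, then $V$ has an edge $\{a,b\}\subseteq S$ with $w(b)<w(a)$.*

*Proof.* The vertex $a$ does not minimise the linear function given by $w$ on the face given by $v$. Hence this function decreases along some edge of the face that starts at $a$. That edge is bounded, since unbounded edges have nonnegative directions and $w$ has nonnegative coefficients. $\square$

### 3.1 Proof overview: main theorems

Most of the work lies in the implication (iii)⇒(iv). We assume (iii) until Section 3.5. The first step is to make the orientation acyclic.

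**Lemma 9.** *There is an injective function $\Psi$ in the linear span of $U$ such that orienting each edge towards the larger value of $\Psi$ is admissible.*

*Proof.* Start with any admissible orientation. Let $\Psi_0$ be the sum of the functions $h(\cdot,c)-h(\cdot,d)$ over all binary restrictions $h$ and all oriented edges $c\to d$. Each summand lies in the span of $U$, and by (2) it is nondecreasing along every oriented edge.

Suppose that $\Psi_0(a)=\Psi_0(b)$ for an edge $\{a,b\}$. Then (2) is an equality whenever this edge is the first of the two. Binary restrictions are closed under exchanging their arguments, so the same holds when it is the second. Therefore such edges may be reoriented arbitrarily.

The functions $u_a$ separate the labels. So a small generic perturbation of $\Psi_0$ within the span of $U$ is injective and retains all strict inequalities between values of $\Psi_0$. $\square$

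From now on the edges are oriented by $\Psi$, and Lovász extensions refer to the total order given by $\Psi$. Write $a\preceq b$ if there is a directed path, possibly empty, from $a$ to $b$. This is a partial order contained in the total order.

On $D$, the words *chain* and *comparable* refer to $\preceq$. A function $\psi$ is *monotone* if $a\preceq b$ implies $\psi(a)\le\psi(b)$.

Summing (2) along two directed paths shows that it holds whenever $a\preceq b$ and $c\preceq d$. On a product of totally ordered sets, submodularity follows from submodularity in each pair of coordinates [19]. Hence
$$\text{every }f\in\Gamma\text{ is submodular on every product of chains.}\tag{3}$$

We need to control what happens when variables are eliminated. Let $\overline U$ be the set of functions
$$a\mapsto\min_{y\in L}G(a,y),$$
where $L$ is a finite product of finite totally ordered sets and $G:D\times L\to\mathbb R$ satisfies:

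- $G(\cdot,y)\in U$ for every $y\in L$;
- $G$ is submodular on $C\times L$ for every chain $C\subseteq D$.

The set $\overline U$ contains $U$. It is closed under nonnegative combinations, because the summands can use disjoint auxiliary variables.

Elimination can create new edges. For example, on $\{0,1,2\}$ all unary restrictions of $(x-2y)^2$ are convex, but $\min_y(x-2y)^2$ has minimisers $\{0,2\}$. The first of our three main steps shows that the order already accounts for all new edges.

**Theorem 10.** *If $v\in\overline U$ and $\arg\min v=\{a,b\}$, then $a$ and $b$ are comparable.*

For a cone $V$, call a continuous path $\gamma:[0,1]\to\Delta$ *$V$-straight* if:

- $[0,1]$ can be divided into finitely many closed intervals, on each of which $\gamma$ is affine and supported on one chain;
- the function $t\mapsto\langle\gamma(t),v\rangle$ is convex for every $v\in V$.

**Theorem 11.** *Let $V\supseteq U$ be a cone whose edges are all comparable pairs. Then any two labels are joined by a $V$-straight path.*

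**Theorem 12.** *There is a cone $V$ with $U\subseteq V\subseteq\overline U$ such that $t\mapsto f^L(\gamma_1(t),\ldots,\gamma_n(t))$ is convex for every $n$-ary $f\in\Gamma$ and all $V$-straight paths $\gamma_1,\ldots,\gamma_n$.*

These theorems give (iv). Take $V$ from Theorem 12. By Theorem 10 it satisfies the hypothesis of Theorem 11. Choose a $V$-straight path $\gamma_{ab}$ for each pair $a<b$, let $\gamma_{ba}$ be its reverse, and let $\gamma_{aa}$ be constant.

### 3.2 Proof of Theorem 10

The partial order $\preceq$ need not be a lattice. Nevertheless, minimisers respond monotonically to monotone perturbations.

**Lemma 13.** *Let $u,u'\in U$ be such that $\psi=u-u'$ is monotone. For every $a\in\arg\min u$ there is $a'\in\arg\min u'$ with $a\preceq a'$.*

*Proof.* For $t\in[0,1]$ put $u_t=u-t\psi=(1-t)u+tu'\in U$. Consider all pairs $(t,b)$ with $a\preceq b$ and $b\in\arg\min u_t$. They form a nonempty compact set. Choose one with $t$ maximal and, subject to this, with $\psi(b)$ maximal. We must show that $t=1$.

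Suppose that $t<1$, and put $S=\arg\min u_t$. The label $b$ does not maximise $\psi$ on $S$, since otherwise it would minimise $u_{t+\varepsilon}$ for small $\varepsilon>0$. As $u'=u_t-(1-t)\psi$, this means that $b$ does not minimise $u'$ on $S$.

Lemma 8 gives an edge $\{b,c\}\subseteq S$ of $U$ with $u'(c)<u'(b)$, and so $\psi(c)>\psi(b)$. Since $\psi$ is monotone, this edge is oriented $b\to c$. The pair $(t,c)$ contradicts our choice. $\square$

**Lemma 14.** *For $G$ as in the definition of $\overline U$, the function $H(y)=\min_{a\in D}G(a,y)$ is submodular on $L$.*

*Proof.* Take $y_{10},y_{01}\in L$. Put $y_{00}=y_{10}\wedge y_{01}$, $y_{11}=y_{10}\vee y_{01}$ and $u_{ij}=G(\cdot,y_{ij})$. Submodularity of $G$ implies that all the differences $u_{i0}-u_{i1}$ and $u_{0j}-u_{1j}$ are monotone, and that
$$u_{11}-u_{01}\le u_{10}-u_{00}\quad\text{pointwise.}\tag{4}$$

For $j=0,1$ define the continuous piecewise linear function
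$$p_j(t)=\min_{a\in D}\big[(1-t)u_{0j}(a)+tu_{1j}(a)\big].$$
Let $t\in(0,1)$ be a point where both functions are differentiable. Then $p_j'(t)=(u_{1j}-u_{0j})(a_j)$ for any label $a_j$ attaining the minimum.

Both bracketed functions lie in $U$, and the one for $j=0$ minus the one for $j=1$ is monotone. By Lemma 13 we can choose $a_0\preceq a_1$. Monotonicity and (4) give
$$p_1'(t)=(u_{11}-u_{01})(a_1)\le(u_{11}-u_{01})(a_0)\le(u_{10}-u_{00})(a_0)=p_0'(t).$$
Integration over $[0,1]$ yields $H(y_{11})-H(y_{01})\le H(y_{10})-H(y_{00})$. $\square$

Now let $v=\min_yG(\cdot,y)$ have minimisers $\{a,b\}$. Choose global minimisers $(a,y^a)$ and $(b,y^b)$ of $G$. By Lemma 14 the point $y=y^a\wedge y^b$ minimises $H$. So $(a,y)$ or $(b,y)$ is a global minimiser of $G$, and by symmetry we may assume the former.

Since $y\le y^b$, the function $G(\cdot,y)-G(\cdot,y^b)$ is monotone. Lemma 13 gives a label $a'\succeq a$ in $\arg\min G(\cdot,y^b)$. This set contains $b$ and is contained in $\{a,b\}$.

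If $a'=b$, we are done. Otherwise the set equals $\{a,b\}$, so $\{a,b\}$ is an edge of $U$ and again a comparable pair. Theorem 10 is proved.

### 3.3 Proof of Theorem 11

Let $B\subseteq Q$ be the union of the bounded faces of the polyhedron $\Pi$ of $V$. We first find a path in $B$ and then lift it to $\Delta$.

**Lemma 15.** *For all labels $a,b$ there is a continuous piecewise linear path $\zeta:[0,1]\to B$ from $\varphi(a)$ to $\varphi(b)$ all of whose coordinates are convex.*

*Proof.* **Step 1: discrete paths.** For $z\in Q$ let
$$r(z)=\arg\min\{y_1+\ldots+y_k\mid y\in Q,\ y\le z\}.$$
This set is nonempty, compact and convex. The optimal value is a continuous piecewise linear function of $z\in Q$, so $r$ has a closed graph.

We claim that $r(z)\subseteq B$. Let $y\in r(z)$, and suppose that the face of $\Pi$ containing $y$ in its relative interior is unbounded. This face has a recession direction $d\ge0$ with $d\ne0$. Then $y-\varepsilon d\in\Pi$ for small $\varepsilon>0$. Some point of $Q$ lies coordinatewise below $y-\varepsilon d$, which contradicts the optimality of $y$.

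Fix $N\ge2$, and put $z_0=\varphi(a)$ and $z_N=\varphi(b)$. Kakutani's fixed point theorem on $Q^{N-1}$ gives points with
$$z_i\in r\big(\tfrac12(z_{i-1}+z_{i+1})\big)\qquad(0<i<N).$$
All $z_i$ lie in $B$, and $2z_i\le z_{i-1}+z_{i+1}$. Hence the linear interpolation $\zeta_N$ with $\zeta_N(i/N)=z_i$ has convex coordinates.

**Step 2: the limit.** Uniformly bounded convex functions are uniformly Lipschitz on each compact subinterval of $(0,1)$. So a subsequence of $(\zeta_N)$ converges to a map $\zeta$, uniformly on these subintervals and trivially at the endpoints. The coordinates of $\zeta$ are convex. Its values lie in the closed set $B$, because $\zeta(t)$ is the limit of $\zeta_N(\lfloor Nt\rfloor/N)$.

The map $\zeta$ is continuous on $(0,1)$. By convexity, the limit $\zeta(0+)\in Q$ exists and satisfies $\zeta(0+)\le\varphi(a)$. Since $\varphi(a)$ is the unique minimiser on $Q$ of $c\cdot z$ for some $c>0$, equality holds. The same argument applies at $1$.

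**Step 3: finitely many pieces.** Let $\sigma$ be a bounded face, given by $c>0$. The function $c\cdot\zeta(t)$ is convex, so $\zeta^{-1}(\sigma)$ is a closed interval, possibly empty. On this interval a positive combination of the convex coordinates of $\zeta$ is constant. Each coordinate is therefore affine there. Finitely many such intervals cover $[0,1]$. $\square$

For a bounded face $\sigma$, let $\ell(\sigma)$ be its vertex with the least value of $\Psi$. Since $\Psi$ lies in the span of $V$, it is an affine function of $\varphi$. Hence every other vertex of $\sigma$ is joined by an edge of $\sigma$ to a vertex with smaller $\Psi$. Edges of $\sigma$ are edges of $V$, and so they are comparable pairs. It follows that
$$\ell(\sigma)\preceq c\quad\text{for every vertex }c\text{ of }\sigma.\tag{5}$$

Take the pulling triangulation of $B$ for the total order [4]. It is obtained by treating the faces in order of dimension, and coning each face $\sigma$ from $\ell(\sigma)$ over its already triangulated faces that do not contain $\ell(\sigma)$. By (5) and induction, the vertices of each simplex form a chain.

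Barycentric coordinates define a continuous map $\beta:B\to\Delta$ that is affine on each simplex and satisfies $\langle\beta(z),v_i\rangle=z_i$. A segment meets each simplex in a subsegment, so $\beta\circ\zeta$ is a $V$-straight path from $a$ to $b$. Theorem 11 is proved.

### 3.4 Proof of Theorem 12

We recall the dual description of the Lovász extension.

**Lemma 16.** *Let $f\in\Gamma$ be $n$-ary, let $C=(C_1,\ldots,C_n)$ be a tuple of nonempty chains, and let $\nu_j$ be a distribution on $C_j$ for each $j$. Then*
$$f^L(\nu_1,\ldots,\nu_n)=\max\Big\{\sum_j\langle\nu_j,\lambda_j\rangle\ \Big|\ \lambda_j:C_j\to\mathbb R,\ \ \sum_j\lambda_j(x_j)\le f(x)\ \text{ on }\prod_jC_j\Big\}.\tag{6}$$

*Proof.* By linear programming duality, the right-hand side is the least expectation of $f$ over distributions with marginals $\nu_j$. Among the optimal distributions choose one that maximises the expectation of $(\sum_j\Psi(x_j))^2$.

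Suppose that two tuples $x,y$ in its support are incomparable. Move a small equal mass from $x$ and $y$ to $x\wedge y$ and $x\vee y$. This keeps the marginals, keeps optimality by (3), and increases the second expectation, a contradiction. So the support is totally ordered, and the distribution is the law of $(q_\theta(\nu_j))_j$ for uniform $\theta$. $\square$

The feasible polyhedron in (6) does not depend on the $\nu_j$. Choose one point from each of its minimal faces. This gives a finite set $\Lambda(f,C)$ that contains an optimal solution for all choices of the $\nu_j$.

For $\lambda\in\Lambda(f,C)$ and an index $i$, define a function on all of $D$ by
$$\lambda_i^*(a)=\min\Big\{f(x)-\sum_{j\ne i}\lambda_j(x_j)\ \Big|\ x_i=a,\ x_j\in C_j\text{ for }j\ne i\Big\}.$$
By (3) we have $\lambda_i^*\in\overline U$. Let $V$ be the cone generated by $U$ and these finitely many functions. Then $U\subseteq V\subseteq\overline U$.

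Let $\gamma_1,\ldots,\gamma_n$ be $V$-straight, and put $F(t)=f^L(\gamma_1(t),\ldots,\gamma_n(t))$. Call the division points of a path in $(0,1)$ its *breakpoints*.

**Step 1: no two paths share a breakpoint.** Fix $t_0\in(0,1)$. There are an index $i$ and a neighbourhood of $t_0$ on which each $\gamma_j$ with $j\ne i$ is affine and supported on a fixed chain $C_j$. We claim that on this neighbourhood
$$F(t)=\max_{C_i}\ \max_{\lambda\in\Lambda(f,C)}\Big[\langle\gamma_i(t),\lambda_i^*\rangle+\sum_{j\ne i}\langle\gamma_j(t),\lambda_j\rangle\Big],\tag{7}$$
where $C_i$ ranges over all nonempty chains.

Indeed, the inequality $\lambda_i^*(x_i)+\sum_{j\ne i}\lambda_j(x_j)\le f(x)$ holds for *every* $x_i\in D$ and all $x_j\in C_j$. Substituting quantiles and integrating over $\theta$ gives "$\ge$" in (7). For "$\le$", let $C_i$ be the support of $\gamma_i(t)$ and let $\lambda$ be optimal in (6). Then use $\lambda_i\le\lambda_i^*$ on $C_i$.

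In each bracket of (7) the first term is convex, because $\lambda_i^*\in V$, and the other terms are affine. So $F$ is convex near $t_0$. As $F$ is continuous and locally convex on $(0,1)$, it is convex on $[0,1]$.

**Step 2: the general case.** For $\varepsilon\in(0,1)$ and $s_1,\ldots,s_n\in[0,1]$, the paths $t\mapsto\gamma_j((1-\varepsilon)t+\varepsilon s_j)$ are again $V$-straight. For a generic choice of the $s_j$, no two of them share a breakpoint, and Step 1 applies. Letting $\varepsilon\to0$ exhibits $F$ as a pointwise limit of convex functions. Theorem 12 is proved.

### 3.5 The remaining implications and hardness

We no longer assume (iii).

**(iv)⇒(i).** Put $s_\theta(a,b)=q_\theta(\gamma_{ab}(1/2))$. Each $s_\theta$ is symmetric, and convexity at $t=1/2$ gives
$$\int_0^1f(s_\theta(x,y))\,d\theta\le\tfrac12(f(x)+f(y)).$$
So the law of $s_\theta$ for uniform $\theta$ is a symmetric fractional polymorphism, and Theorem 2 applies.

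**(i)⇒(ii).** Let $\omega$ be a binary symmetric fractional polymorphism of $\Gamma$, and put $\pi_s(a)=s(a,a)$. The law of $\pi_s$ is a unary fractional polymorphism, so $\pi_s\in Aut$ by Lemma 7(a). Replacing each $s$ by $\pi_s^{-1}\circ s$ keeps (1) and symmetry, and makes $\omega$ idempotent. An idempotent fractional polymorphism is inherited by all restrictions. Now apply Theorem 2.

The last two parts use the following gadget.

**Lemma 17.** *Let $\{a,b\}$ and $\{c,d\}$ be edges of a cone $V\supseteq U$. Let $h:D^2\to\mathbb R$ satisfy*
$$\delta=h(a,d)+h(b,c)-h(a,c)-h(b,d)>0.$$
*Then there are $v,v'\in V$ such that $g(x,y)=\frac2\delta h(x,y)+v(x)+v'(y)$ satisfies*
$$g(a,c)=g(b,d)=0,\qquad g(a,d)=g(b,c)=1,\qquad g\ge1\ \text{elsewhere.}$$

*Proof.* On $\{a,b\}\times\{c,d\}$ the required table and $\frac2\delta h$ have the same alternating sum. So they differ by a function of $x$ plus a function of $y$. By Lemma 7(c), every function on two labels is the restriction of a member of $U$. This gives the four prescribed values.

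Finally, take functions in $V$ that have minimum $0$, attained exactly on $\{a,b\}$ and on $\{c,d\}$ respectively. Adding large multiples of them gives the remaining inequalities. $\square$

When $V=U$ and $h$ is rational, all coefficients can be chosen rational.

Call two ordered edges $(a,b)$ and $(c,d)$ of $U$ *linked* if $\delta>0$ for some binary restriction $h$. This relation is symmetric, and it is preserved when both pairs are reversed. An orientation is admissible exactly when
$$a\to b\iff c\to d\qquad\text{for all linked }(a,b),(c,d).\tag{8}$$

**(ii)⇒(iii).** Let $s$ lie in the support of a binary symmetric fractional polymorphism of $\Gamma^{(2)}$. By (1), $s$ preserves the minimisers of every member of $U$. Thus $s(a,b)\in\{a,b\}$ for each edge, and we put $a\to b$ if $s(a,b)=a$.

For linked pairs, $s$ also preserves the set $\{(a,c),(b,d)\}$ of minimisers of the function $g$ from Lemma 17. This is (8).

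**Hardness.** Suppose that (iii) fails. Then some ordered edge $(a,b)$ is connected to $(b,a)$ by links. Otherwise reversal would pair up the components of the link graph, and choosing one component from each pair would satisfy (8).

Take a sequence of links
$$(a,b)=(a_0,b_0),\ (a_1,b_1),\ \ldots,\ (a_k,b_k)=(b,a),$$
and let $g_i$ be the function that Lemma 17 gives for the $i$-th link. Put
$$K(z_0,z_k)=\min_{z_1,\ldots,z_{k-1}}\sum_{i=1}^kg_i(z_{i-1},z_i).$$
The sum vanishes on the sequences $(a_i)$ and $(b_i)$, and it is at least $1$ on all others. Switching once from one of these sequences to the other costs exactly $1$. Hence
$$K(a,b)=K(b,a)=0,\qquad K(a,a)=K(b,b)=1,\qquad K\ge1\ \text{elsewhere.}$$

For a graph with edge set $E$, consider $\sum_{uv\in E}K(x_u,x_v)$. Replacing all labels outside $\{a,b\}$ by $a$ does not increase this sum. Its minimum is therefore $|E|$ minus the size of a maximum cut. Up to an additive constant, we have expressed Max-Cut by a $\Gamma^{(2)}$-instance.

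To obtain a $\Gamma$-instance, replace each fixed label $c$ by the variable $c$ of the instance $J$ from Lemma 7(b), and add $M\cdot J$. For a sufficiently large $M=O(|E|)$, every optimal solution assigns some $\pi\in Aut$ to the variables of $J$. Applying $\pi^{-1}$ to all variables keeps the cost and restores the fixed labels. So Max-Cut reduces to $VCSP(\Gamma)$, and Theorem 4 is proved.

## 4 Optimal solutions

In this section $\Gamma$ is a core solved by BLP.

### 4.1 Proof of Theorem 5

Use the order $\preceq$ and the paths $\gamma_{ab}$ of Section 3.1. Choose $\tau\in(0,1)$ so that $\gamma_{ab}(\tau)$ gives mass greater than $1/2$ to $a$, for all $a,b$. The support of $\gamma_{ab}(\tau)$ is then a chain containing $a$. Therefore
$$q_\theta(\gamma_{ab}(\tau))\preceq a\ \text{ for }\theta\le\tfrac12,\qquad q_\theta(\gamma_{ab}(\tau))\succeq a\ \text{ for }\theta>\tfrac12 .$$

Let $x^*$ be an optimal solution, and put $y^\theta_v=q_\theta(\gamma_{x_vx^*_v}(\tau))$. Each labeling $y^\theta$ lies coordinatewise below or coordinatewise above $x$. Applying Theorem 4(iv) to every term gives
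$$\int_0^1Cost(y^\theta)\,d\theta\le(1-\tau)\,Cost(x)+\tau\,Cost(x^*).$$
Some $y^\theta$ costs no more than this average, which proves the theorem.

### 4.2 Proof of Theorem 6

By Section 3.5, $\Gamma$ has an idempotent binary symmetric fractional polymorphism $\omega$. Let $\mathcal C$ be the class of all real-valued cost functions that admit $\omega$. It contains all $\Gamma$-instances. It is closed under nonnegative combinations and under adding constants, and also under identifying, fixing and minimising out variables.

The unary members of $\mathcal C$ are defined by finitely many linear inequalities, so they form a cone $V\supseteq U$. Orient the edges of $V$ by an operation in the support of $\omega$. The proof of (ii)⇒(iii) shows that (2) holds for these edges and every binary $h\in\mathcal C$.

Call a relation *closed* if it equals $\arg\min F$ for some $F\in\mathcal C$. Projections of closed relations are closed. So are their intersections, and the relations obtained by identifying or fixing coordinates, whenever these are nonempty.

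**Lemma 18.** *If $R\subseteq D^3$ is closed and contains $(a',b,c)$, $(a,b',c)$ and $(a,b,c')$, then it contains $(a,b,c)$.*

*Proof.* Let $R=\arg\min F$ with $\min F=0$. Among all counterexamples for $R$, choose one with the least value $F(a,b,c)>0$. The set
$$S=\{x\mid(x,y,c)\in R\text{ and }(x,b,z)\in R\text{ for some }y,z\}$$
is closed and contains $a$ and $a'$.

Apply Lemma 8 with $w=F(\cdot,b,c)$. It gives an edge $\{a,\hat a\}\subseteq S$ of $V$ with $F(\hat a,b,c)<F(a,b,c)$. The triple $(\hat a,b,c)$ satisfies the hypothesis of the lemma, so by minimality it lies in $R$. In the same way we obtain edges $\{b,\hat b\}$ and $\{c,\hat c\}$ with $(a,\hat b,c),(a,b,\hat c)\in R$.

Two of these three edges both point towards their hatted ends, or both point away from them. Say they are the first two. In either case (2) gives
$$F(a,b,c)+F(\hat a,\hat b,c)\le F(\hat a,b,c)+F(a,\hat b,c)=0,$$
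a contradiction. $\square$

It follows that a closed relation $R\subseteq D^n$ contains every tuple $x$ that agrees with some member of $R$ on each set of at most two coordinates. This is clear for $n\le2$. For $n\ge3$, apply induction to the projections of $R$. We find that $x$ can be moved into $R$ by changing any one prescribed coordinate. Now fix $x_4,\ldots,x_n$ and apply Lemma 18.

We finish with the argument of Baker and Pixley [2]. Let $P\subseteq D^{D^3}$ be the set of ternary operations that preserve all closed relations. It contains the three projections. It is also a finite intersection of closed relations, and so it is closed.

Let $T\subseteq D^3$ be the set of triples with a repeated entry. On each triple in $T$, at most one of the three projections differs from the majority value. Hence on any two triples in $T$ the majority rule agrees with one projection. By the previous paragraph, the majority rule belongs to the projection of $P$ onto $T$. It therefore extends to an operation $m\in P$, and Theorem 6 is proved.
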